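# Exact Stationarity Transfer and Last-Iterate Rates for Bregman Proximal and Mirror Descent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex objective, the proximal point method and short-step gradient descent never increase the stationarity measure, so their last iterate is $O(1/N)$-stationary. We show that this guarantee fails for Bregman kernels of any condition number $\kappa>1$, even when the kernel is fixed and every step is exact, and we determine what replaces it. For the Bregman proximal method we obtain the exact $N$-step stationarity-transfer factor in closed form, for every $N$ and every stepsize sequence. With constant stepsizes it grows like $N^{(1-c)/2}$, where $c=2\sqrt\kappa/(1+\kappa)$. The worst-case stationarity of the last iterate is then of order exactly $N^{-(1+c)/2}$, although the best iterate retains the order $1/N$. We prove the same matching orders for mirror descent on smooth convex objectives, for every stepsize in the classical range. The results also give exact transfer factors for the difference-of-convex algorithm and for proximal-gradient steps with a weakly convex term when the full objective is convex.

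## 1. Introduction

Many first-order algorithms minimize, at each iteration, the objective plus a Bregman divergence from the current point. Examples are the Bregman proximal method [6], the difference-of-convex algorithm (DCA) [8], and the proximal-gradient method with a possibly nonconvex regularizer. Mirror descent is the explicit counterpart [3, 14]. In Euclidean geometry and under convexity, the norm of the smallest subgradient does not increase along the iterates, and the last iterate is $O(1/N)$-stationary [5, 9]. Does the last iterate keep this guarantee when the Euclidean kernel is replaced by a fixed, well-conditioned one?

We study this question through the stationarity-transfer factor of Mei [15], the worst ratio between the stationarity measures at the end and at the start of a run. Mei computed the one-step factor for inexact proximal-gradient steps with a $\rho$-weakly convex term. That work also showed that endpoint worst cases repeat indefinitely, whereas interior ones cannot occur twice in a row. For exact short steps of size $\alpha$, the $N$-step factor is $(1-\alpha\rho)^{-N}$. It equals one when both terms are convex and is otherwise attained by a concave objective. Our question includes the case in between, where one term is nonconvex but the sum is convex.

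Earlier work on Bregman methods concerns objective values, best iterates, or modified algorithms. Objective values converge at the rate $O(1/N)$ [3, 6, 14], and the smallest divergence between consecutive iterates is $O(1/N^2)$ [7]. The tight analyses of DCA in [1, 18] bound the best residual. Mirror duality produces different algorithms designed to make the final gradient small [12, 17]. For the last iterate of the unmodified methods, we know of no bound better than the $O(N^{-1/2})$ implied by the objective rate. In the Euclidean proximal case, the tight rate for arbitrary stepsizes is due to Gu and Yang [9].

Let the kernel have condition number $\kappa$, let $c=2\sqrt\kappa/(1+\kappa)$, and let $T_m$ be the sum of the last $m$ stepsizes. We prove that the $N$-step factor of the Bregman proximal method is exactly

$$
C_N^\star=\prod_{m=0}^{N-1}\gamma\!\left(\frac{T_m}{T_{m+1}}\right),
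\qquad
\gamma(\lambda)=\frac{2}{c(1-\lambda)+\sqrt{c^2(1-\lambda)^2+4\lambda}} .
\tag{1.1}
$$

For constant stepsizes we obtain the following worst-case orders, both for this method and for mirror descent.

| Ratio | Euclidean kernel | Condition number $\kappa$ |
|---|---|---|
| final to initial stationarity | $1$ | $N^{(1-c)/2}$ |
| squared final stationarity to initial gap | $N^{-1}$ | $N^{-c}$ |
| final stationarity to initial distance | $N^{-1}$ | $N^{-(1+c)/2}$ |

The last-iterate exponent therefore lies strictly between $1/2$ and $1$, and it takes every such value as $\kappa$ varies. Measuring subgradients in a local norm of the kernel changes only the constants.

Our upper bounds compare every iterate with the final one, a device used by Kim and Fessler [11]. For the lower bounds, each coordinate crosses a jump in the curvature of the kernel once, at its own time. A single-crossing argument of the kind familiar from total positivity [10] shows that one convex objective generates the whole trajectory. An exponent of the same form as $c$ was observed numerically by Barré, Taylor, and Bach [2, Section 3.5.1] for the objective values of a relatively inexact proximal point method. Here there are no errors, and objective values converge at the usual rate.

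Section 2 fixes the setting. Section 3 proves the multi-step bound, and Section 4 shows that it is exact. Section 5 derives last-iterate rates and treats DCA and proximal-gradient steps. Section 6 analyzes mirror descent.

## 2. Problem setting and preliminaries

We minimize a convex function $\zeta:\mathbb R^n\to\mathbb R$ that has a minimizer $x^\star$. Stationarity is measured by

$$\mathcal D_\zeta(x)=\operatorname{dist}(0,\partial\zeta(x)),$$

which is the directional-stationarity measure of [15]. All norms are Euclidean.

**Definition 2.1 (Kernel).** For $0<\mu<M$, the class $\mathcal H_{\mu,M}$ consists of the $\mu$-strongly convex functions $h:\mathbb R^n\to\mathbb R$ with $M$-Lipschitz gradient. We write

$$
\kappa=\frac M\mu,\qquad r=\sqrt\kappa,\qquad c=\frac{2r}{1+r^2},
$$

and $D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$.

Note that $1/r<c<1$. For $d=x-x'$ and $y=\nabla h(x)-\nabla h(x')$, we have [16, Theorem 2.1.12]

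$$
(\mu+M)\langle y,d\rangle\ge\|y\|^2+\mu M\|d\|^2. \tag{2.1}
$$

### 2.1. Bregman proximal steps

Given stepsizes $\alpha_1,\dots,\alpha_N>0$, the iterate $x^k$ minimizes $\alpha_k\zeta+D_h(\cdot,x^{k-1})$. Equivalently,

$$
\nabla h(x^{k-1})-\nabla h(x^k)\in\alpha_k\,\partial\zeta(x^k). \tag{2.2}
$$

**Definition 2.2 (Worst-case factors).** Let $\Delta=\zeta(x^0)-\zeta(x^\star)$ and $R=\|x^0-x^\star\|$. Define

$$
C_N^\star=\sup\frac{\mathcal D_\zeta(x^N)}{\mathcal D_\zeta(x^0)},\qquad
C_N^{\rm gap}=\sup\frac{\mathcal D_\zeta(x^N)^2}{\Delta},\qquad
C_N^{\rm dist}=\sup\frac{\mathcal D_\zeta(x^N)}{R}.
$$

The suprema range over all dimensions, all $h\in\mathcal H_{\mu,M}$, all $\zeta$ and $x^\star$ as above, and all nonoptimal $x^0$.

Dividing $h$ and $\zeta$ by $\sqrt{\mu M}$ does not change the iterates. In all proofs we therefore take $\mu=1/r$ and $M=r$.

### 2.2. Backward indexing

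We count steps from the end of the run. Set $T_0=0$ and $X_0=0$, and for $1\le m\le N$ set

$$
\tau_m=\alpha_{N+1-m},\qquad T_m=\sum_{i\le m}\tau_i,\qquad X_m=x^{N-m}-x^N,\qquad d_m=X_m-X_{m-1}.
$$

Let $\tau_ms_m=\nabla h(x^{N-m})-\nabla h(x^{N-m+1})$, and let $s_{N+1}$ be any element of $\partial\zeta(x^0)$. Then $s_{m+1}\in\partial\zeta(x^{N-m})$ for $0\le m\le N$.

For $0\le m<N$, define

$$
\lambda_m=\frac{T_m}{T_{m+1}},\qquad \gamma_m=\gamma(\lambda_m),\qquad z_m=\lambda_m\gamma_m,\qquad \Gamma_{m+1}=\gamma_0\cdots\gamma_m .
$$

The number $\gamma(\lambda)$ is the positive root of $\lambda\gamma^2+c(1-\lambda)\gamma=1$. Hence $\gamma_0=1/c$, $\gamma_m>1$, and

$$
\gamma_m=\frac{1+cz_m}{c+z_m},\qquad 1-\lambda_m=\frac{1-z_m^2}{1+cz_m},\qquad \lambda_m\le z_m\le\sqrt{\lambda_m}. \tag{2.3}
$$

## 3. Multi-step stationarity bounds

The upper bound uses two families of inequalities. The first is (2.1), which reads

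$$
\Sigma_m:=\langle\tau_ms_m,d_m\rangle-\frac c2\left(\|\tau_ms_m\|^2+\|d_m\|^2\right)\ge0. \tag{3.1}
$$

The second comes from the subgradient inequality, applied along the last $m$ steps and then between their endpoints:

$$
E_m:=\sum_{i\le m}\langle s_i,d_i\rangle\le\zeta(x^{N-m})-\zeta(x^N)\le\langle s_{m+1},X_m\rangle. \tag{3.2}
$$

For $m=2$, this is the cyclic-monotonicity inequality behind Mei's nonrepeatability theorem [15, Theorem 5.5]. We combine all cycle lengths through the potential

$$V_m=E_m-\frac{c}{2T_m}\|X_m\|^2.$$

**Lemma 3.1 (One-step identity).** Let $1\le m<N$, $z=z_m$, and $t=c(1-\lambda_m)/z$. Then $1+t=1/(\lambda_m\gamma_m^2)$ and

$$
\begin{aligned}
V_{m+1}-(1+t)V_m={}&t\bigl(\langle s_{m+1},X_m\rangle-E_m\bigr)\\
&+\frac{1}{T_{m+1}(1-z^2)}\left(\Sigma_{m+1}+\frac c2\left\|\frac{1-z^2}{z}X_m-\tau_{m+1}s_{m+1}-zd_{m+1}\right\|^2\right).
\end{aligned}
\tag{3.3}
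$$

*Proof.* The formula for $1+t$ is the quadratic equation for $\gamma_m$ divided by $\lambda_m\gamma_m^2$. Write $T=T_{m+1}$, $\tau=\tau_{m+1}$, $X=X_m$, $d=d_{m+1}$, and $y=\tau s_{m+1}$. By (2.3),

$$
\tau(1+cz)=T(1-z^2),\qquad \frac t\tau=\frac{c}{Tz},\qquad \frac{1+t}{T_m}=\frac1{Tz^2}.
$$

Move the first term on the right of (3.3) to the left and multiply by $T(1-z^2)$. The left side becomes

$$
(1+cz)\langle y,d\rangle-\frac{c(1-z^2)}{z}\langle y,X\rangle+\frac{c(1-z^2)}2\left(\frac{\|X\|^2}{z^2}-\|X+d\|^2\right).
$$

Expanding the square on the right gives the same expression. ∎

**Theorem 3.2 (Multi-step bound).** Suppose that $\Sigma_m\ge0$ and $E_m\le\langle s_{m+1},X_m\rangle$ for $1\le m\le N$. Then, for each such $m$,

$$
\frac{T_m}{2c\,\Gamma_m^2}\|s_1\|^2\le V_m\le\frac{T_m}{2c}\|s_{m+1}\|^2. \tag{3.4}
$$

In particular, every run of (2.2) satisfies $\mathcal D_\zeta(x^N)\le\Gamma_N\mathcal D_\zeta(x^0)$.

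*Proof.* We have $V_1=\Sigma_1/\tau_1+\frac{c\tau_1}2\|s_1\|^2$. Since $\Gamma_1=1/c$, this gives the first inequality for $m=1$. Lemma 3.1 gives $V_{m+1}/T_{m+1}\ge V_m/(T_m\gamma_m^2)$, so the first inequality follows by induction. The second follows from

$$
V_m\le\langle s_{m+1},X_m\rangle-\frac c{2T_m}\|X_m\|^2\le\frac{T_m}{2c}\|s_{m+1}\|^2 .
$$

For the last claim, take $m=N$ and choose $s_{N+1}$ of minimum norm. ∎

## 4. Tightness construction and exact multi-step factor

The bound treats the kernel separately at each step and uses only a few of the convexity inequalities. We now show that it is nevertheless exact.

### 4.1. Tightness construction

Index the coordinates of $\mathbb R^{N+1}$ by $j=0,\dots,N$. In backward step $m$, coordinate $j$ will see the curvature

$$
\sigma_{m,j}=\begin{cases}r,&j<m,\\ 1/r,&j\ge m.\end{cases}
$$

Set $z_N=0$ and define

$$
\theta_m=\frac{r+z_m}{1+rz_m}\in(1,r],\qquad
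A_m(\sigma)=\frac{\sigma(c+z_m)}{\sigma+z_m},\qquad
B_m(\sigma)=\frac{\sigma(1+cz_{m-1})}{1+\sigma z_{m-1}}.
$$

For $1\le m\le N$, direct subtraction gives

$$
A_m(\sigma)-B_m(\sigma)=\frac{\sigma(c-\sigma)(1-z_mz_{m-1})}{(\sigma+z_m)(1+\sigma z_{m-1})}. \tag{4.1}
$$

Since $1/r<c<r$ and $A_m$ is nondecreasing,

$$
1/r\le B_m(1/r)<A_m(1/r)\le A_m(r)<B_m(r)\le r. \tag{4.2}
$$

Let $\bar A_m(p)=pA_m(r)+(1-p)A_m(1/r)$, and define $\bar B_m(p)$ in the same way. Write $\operatorname{odds}(p)=p/(1-p)$, with $\operatorname{odds}(1)=\infty$. The next lemma determines how the squared norm is shared among the coordinates.

**Lemma 4.1 (Balanced shares).** There are numbers $0<p_m<q_m\le1$, $1\le m\le N$, with $q_N=1$, such that

$$
\bar B_m(p_m)=\bar A_m(q_m),\qquad \operatorname{odds}(p_m)\ge r^{-3},
$$

and $\operatorname{odds}(q_m)=\theta_m^4\operatorname{odds}(p_{m+1})$ for $m<N$.

*Proof.* By (4.1) and the identity $r-c=r(cr-1)$, the difference $\bar B_m(p)-\bar A_m(p)$ has the sign of $\operatorname{odds}(p)-\varrho_m$, where

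$$
\varrho_m=\frac{A_m(1/r)-B_m(1/r)}{B_m(r)-A_m(r)}=\frac{\theta_m}{r^2\theta_{m-1}}\ge r^{-3}.
$$

We argue by downward induction, with the hypothesis $\operatorname{odds}(q_m)>\varrho_m$. It holds for $q_N=1$.

By (4.2), the equation $\bar B_m(p_m)=\bar A_m(q_m)$ has a unique solution $p_m\in(0,1)$. The hypothesis gives $\bar B_m(q_m)>\bar A_m(q_m)$, so $p_m<q_m$. It follows that $\bar B_m(p_m)\ge\bar A_m(p_m)$, that is, $\operatorname{odds}(p_m)\ge\varrho_m$.

If $m\ge2$, define $q_{m-1}$ by the required relation. Then

$$
\operatorname{odds}(q_{m-1})\ge\theta_{m-1}^3\theta_m/r^2>\varrho_{m-1},
$$

which completes the induction. ∎

**Proposition 4.2 (Extremal sequence).** There are vectors $X_1,\dots,X_N$ and $s_1,\dots,s_{N+1}$ in $\mathbb R^{N+1}$, with positive entries, such that the following hold for $1\le m\le N$.

1. $\tau_ms_{m,j}=\sigma_{m,j}d_{m,j}$.
2. $T_ms_{m,j}=B_m(\sigma_{m,j})X_{m,j}$ and $T_ms_{m+1,j}=A_m(\sigma_{m+1,j})X_{m,j}$.
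3. The coordinates $j<m$ carry the fraction $p_m$ of $\|X_m\|^2$, and the coordinates $j\le m$ carry the fraction $q_m$.
4. For $1\le i\le m$, the ratio $X_{m,j}/X_{i,j}$ is nondecreasing in $j$ and is constant on $j\le i$.
5. The maximum of $\langle s_i,X_m\rangle$ over $1\le i\le N+1$ is attained at both $i=m$ and $i=m+1$.

Moreover, the hypotheses of Theorem 3.2 hold with equality, $s_{N+1}=cX_N/T_N$, and $\|s_1\|=\Gamma_N\|s_{N+1}\|$.

*Proof.* Define positive weights with sum one by

$$
\pi_0=p_1,\qquad \pi_m=\frac{q_m-p_m}{1-p_m}\Bigl(1-\sum_{j<m}\pi_j\Bigr)\quad(1\le m\le N).
$$

Set $X_{1,j}=\sqrt{\pi_j}$ and, for $1\le m<N$, set $X_{m+1}=X_m+d_{m+1}$ with

$$
d_{m+1,j}=\frac{1-z_m^2}{z_m(\sigma_{m+1,j}+z_m)}X_{m,j}. \tag{4.3}
$$

Define $s_1,\dots,s_N$ by property 1, and let $s_{N+1}=cX_N/T_N$. Property 2 follows from (2.3), (4.3), and $z_0=z_N=0$.

In passing from $X_m$ to $X_{m+1}$, the coordinates $j\le m$ are multiplied by $1/(\theta_mz_m)$ and the others by $\theta_m/z_m$. Since $\theta_m>1$, this proves property 4.

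We prove property 3 by induction, starting from $\pi_0=p_1$. Suppose that the coordinates $j<m$ carry the fraction $p_m$. The coordinates $j\ge m$ have so far received identical multipliers. Coordinate $m$ therefore carries the fraction $(q_m-p_m)/(1-p_m)$ of their squared norm, and the coordinates $j\le m$ carry the fraction $q_m$ of the total. The next step divides the odds of this fraction by $\theta_m^4$, which gives $p_{m+1}$.

Properties 2 and 3 yield

$$
T_m\langle s_{m+1}-s_m,X_m\rangle=\bigl(\bar A_m(q_m)-\bar B_m(p_m)\bigr)\|X_m\|^2=0. \tag{4.4}
$$

Consequently, for $1\le i,m\le N$,

$$
\langle s_{i+1}-s_i,X_m\rangle=\sum_j(s_{i+1,j}-s_{i,j})X_{i,j}\left(\frac{X_{m,j}}{X_{i,j}}-\frac{X_{m,i}}{X_{i,i}}\right).
$$

By (4.2), the difference $s_{i+1,j}-s_{i,j}$ is negative for $j<i$ and positive for $j\ge i$. By property 4, every summand is thus nonnegative if $i\le m$ and nonpositive if $i\ge m$. This proves property 5.

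Finally, property 1 gives $\Sigma_m=0$, because $2\sigma=c(1+\sigma^2)$ for $\sigma\in\{1/r,r\}$. Equation (4.4) gives $E_m=\langle s_{m+1},X_m\rangle$ by induction. By (4.3), the square in (3.3) vanishes. The first inequality in (3.4) is therefore an equality. For $m=N$ so is the second, by the choice of $s_{N+1}$. ∎

### 4.2. Exact stationarity-transfer factor

**Theorem 4.3 (Exact $N$-step factor).** For every $N\ge1$ and all positive stepsizes, $C_N^\star=\Gamma_N$, as stated in (1.1). The supremum is approached in dimension $N+2$ by polyhedral objectives and the separable kernel

$$
h(x)=\sum_j\varphi(x_j),\qquad \varphi(t)=\frac\mu2t^2+\frac{M-\mu}2\max\{t,0\}^2 .
$$

*Proof.* Theorem 3.2 gives $C_N^\star\le\Gamma_N$. For the converse, take the vectors of Proposition 4.2 and set

$$x_j^{N-m}=X_{m,j}-X_{j,j}.$$

Coordinate $j$ is nonpositive for $m\le j$ and nonnegative for $m\ge j$. Property 1 therefore gives $\nabla h(x^{N-m})-\nabla h(x^{N-m+1})=\tau_ms_m$.

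We add one coordinate to make the objective differentiable at the iterates. For $\varepsilon>0$, let $\xi_0=\varepsilon$ and $\xi_k=r\xi_{k-1}/(r+\alpha_k)$, and define

$$
\zeta(x,\xi)=\max\Bigl\{0,\ \max_{0\le i\le N}\bigl(\langle s_{N+1-i},x-x^N\rangle+\xi_i\xi-\tfrac12\xi_i^2\bigr)\Bigr\}.
$$

At $(x^k,\xi_k)$, the index $i=k$ maximizes the inner product, by property 5 if $k<N$ and trivially if $k=N$. It is also the unique maximizer of $\xi_i\xi_k-\xi_i^2/2$, and the resulting value is positive. Hence $\zeta$ is differentiable there, with gradient $(s_{N+1-k},\xi_k)$. Since $r(\xi_{k-1}-\xi_k)=\alpha_k\xi_k$, these points satisfy (2.2). The point $(x^N,0)$ is a minimizer, with value zero.

As $\varepsilon\downarrow0$, the initial and final stationarity measures tend to $\|s_{N+1}\|$ and $\Gamma_N\|s_{N+1}\|$, respectively. ∎

**Corollary 4.4 (Constant stepsizes).** If all stepsizes are equal, then $C_N^\star/N^{(1-c)/2}$ converges to a finite positive limit.

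*Proof.* We have $\lambda_m=1-1/(m+1)$ and $\log\gamma(1-\epsilon)=\frac{1-c}2\epsilon+O(\epsilon^2)$. ∎

By (2.3), $1<\gamma_m<1/c=C_1^\star$ for $m\ge1$. Thus the one-step worst case never repeats in full, but every additional step increases the factor, and with constant stepsizes the increases accumulate without bound.

**Remark 4.5 (Smooth kernels).** The curvature jump is inessential. Let $\mu\le\tilde\varphi''\le M$, with limits $\mu$ at $-\infty$ and $M$ at $+\infty$. Then $\tilde\varphi'(\Lambda t)/\Lambda\to\varphi'(t)$ as $\Lambda\to\infty$. In the proof of Theorem 4.3, the subgradient inequalities between distinct iterates are strict. They persist for large $\Lambda$ when the gradients are recomputed from (2.2) with the kernel $\sum_j\tilde\varphi(\Lambda x_j)/\Lambda^2$. Rebuilding $\zeta$ from the new affine minorants and dilating by $\Lambda$ shows that the kernel $\sum_j\tilde\varphi(x_j)$, which may be real analytic, has the same worst-case factor.

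## 5. Last-iterate stationarity complexity

The transfer factor also determines the rates in terms of the initial gap and the initial distance.

**Theorem 5.1 (Last-iterate rates).** Let $T=\sum_k\alpha_k$ and $\nu=2\mu M/(\mu+M)$. Then

$$
\frac{\nu\Gamma_N^2}{T}\le C_N^{\rm gap}\le\frac{2\nu\Gamma_N^2}{T},
\qquad
\frac{\nu\Gamma_N}{T}\le C_N^{\rm dist}\le\frac{2\kappa\nu\Gamma_N}{T}.
$$

For a constant stepsize, $C_N^{\rm gap}=\Theta(N^{-c})$ and $C_N^{\rm dist}=\Theta(N^{-(1+c)/2})$. In contrast, every run satisfies

$$\min_{1\le k\le N}\mathcal D_\zeta(x^k)\le\sqrt{2\kappa}\,MR/T.$$

*Proof.* Under our normalization, $\nu=c$. In the example of Theorem 4.3, as $\varepsilon\downarrow0$,

$$
R\to\|X_N\|,\qquad \Delta\to\frac cT\|X_N\|^2,
$$

and the final stationarity measure tends to $c\,\Gamma_N\|X_N\|/T$. This gives both lower bounds. The upper bound on $C_N^{\rm gap}$ follows from (3.4) and $V_N\le\Delta$.

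The three-point identity [6] and (2.2) give

$$
\alpha_k\bigl(\zeta(x^k)-\zeta(x^\star)\bigr)+D_h(x^k,x^{k-1})\le D_h(x^\star,x^{k-1})-D_h(x^\star,x^k).
$$

For $k=N+1-m$, the first term on the left is at least $\tau_mE_{m-1}\ge0$, where $E_0=0$. The second is at least $\frac\mu2\|d_m\|^2\ge\tau_m\langle s_m,d_m\rangle/(2\kappa)$. Summing over $k$ yields

$$
\sum_{m=1}^N\tau_mE_m\le\kappa rR^2 .
$$

We also have $\sum_m\tau_mT_m\ge T^2/2$. By (3.4), $E_m\ge T_m\|s_1\|^2/(2c\Gamma_N^2)$. Hence $\|s_1\|^2\le4c\kappa r\,\Gamma_N^2R^2/T^2$, and the bound on $C_N^{\rm dist}$ follows from $r\le\kappa c$.

For the best iterate, use instead $E_m\ge T_m\min_{i\le N}\|s_i\|^2/r$, which follows from the cocoercivity of $\nabla h$. ∎

We next apply these results to two splitting methods. The identification of DCA with a Bregman proximal method is taken from [8].

**Corollary 5.2 (DCA).** Let $\zeta=g_1-g_2$ be convex, with $g_1$ convex and $g_2\in\mathcal H_{\mu,M}$. Theorems 4.3 and 5.1, including the lower bounds, hold with unit stepsizes for the iteration $\nabla g_2(x^{k-1})\in\partial g_1(x^k)$.

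*Proof.* The iteration is (2.2) with $h=g_2$. Conversely, every pair $(\zeta,h)$ arises by taking $g_1=\zeta+h$ and $g_2=h$. ∎

In the setting of [15], $\zeta=f+g$, where $f$ is convex with $L$-Lipschitz gradient and $g$ is $\rho$-weakly convex. When $\zeta$ is convex, a proximal-gradient step from $x$ to $x^+=x-\alpha G$ with tolerance $\eta\ge0$ is one for which

$$
w:=G+e+\nabla f(x^+)-\nabla f(x)\in\partial\zeta(x^+)\quad\text{for some }\|e\|\le\eta\|G\|.
$$

Write $\Gamma_N[\kappa]$ for the product (1.1) with constant stepsizes.

**Corollary 5.3 (Proximal-gradient steps).** Let $L'=\min\{L,\rho\}$, and suppose that $0<\alpha L'+\eta$ and $\alpha L+\eta<1$. Over all such problems with convex $\zeta$, the $N$-step transfer factor lies between

$$
\Gamma_N\!\left[\frac{1+\eta}{1-\alpha L'-\eta}\right]
\quad\text{and}\quad
\Gamma_N\!\left[\frac{1+\eta}{1-\alpha L-\eta}\right].
$$

It is thus determined exactly when $\rho\ge L$. For all $L,\rho>0$ it grows polynomially in $N$, even when $\eta=0$.

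*Proof.* Cocoercivity gives [15, Lemma 3.2]

$$
\|w-(1-\alpha L/2)G\|\le(\alpha L/2+\eta)\|G\|.
$$

This is (2.1) for $y=\alpha w$ and $d=\alpha G$, with $\mu=1-\alpha L-\eta$ and $M=1+\eta$. Theorem 3.2 gives the upper bound.

For the lower bound, take the example of Theorem 4.3 with $\mu=1-\alpha L'-\eta$ and $M=1+\eta$. Set

$$f(x)=\frac{L'}2\sum_j\min\{x_j,0\}^2,\qquad g=\zeta-f.$$

Then $g$ is $\rho$-weakly convex. During each step, every coordinate stays in one closed half-line. Choose $e_j=-\eta G_j$ on the negative half-line and $e_j=\eta G_j$ on the positive one. Then $\|e\|=\eta\|G\|$ and $\alpha w=\nabla h(x)-\nabla h(x^+)$, so the steps are admissible. ∎

## 6. Mirror descent

We now assume that $\zeta$ has an $L$-Lipschitz gradient and consider the explicit iteration

$$
\nabla h(x^k)=\nabla h(x^{k-1})-\alpha\nabla\zeta(x^{k-1}),\qquad 0<\alpha L\le\mu. \tag{6.1}
$$

Let $\widetilde C_N^\star$, $\widetilde C_N^{\rm gap}$, and $\widetilde C_N^{\rm dist}$ be the factors of Definition 2.2 for this method and class.

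**Theorem 6.1 (Sharp rates for mirror descent).** With constants depending only on $\mu,M,\alpha,L$,

$$
\widetilde C_N^\star=\Theta\bigl(N^{(1-c)/2}\bigr),\qquad
\widetilde C_N^{\rm gap}=\Theta\bigl(N^{-c}\bigr),\qquad
\widetilde C_N^{\rm dist}=\Theta\bigl(N^{-(1+c)/2}\bigr).
$$

The exponents do not depend on the stepsize. For the proof, rescale $\zeta$ so that $\alpha=1$. Its gradient is then $(1/\beta)$-Lipschitz for some $\beta\ge r$, and in particular $c$-Lipschitz.

### 6.1. Upper bounds

For $0\le m\le N$, set $u_m=\nabla\zeta(x^{N-m})$, $U_m=\|u_m\|^2$, and

$$
Z_m=X_m-\frac{u_m-u_0}{c},\qquad F_m=\zeta(x^{N-m})-\zeta(x^N)+\frac{U_0}{2c}.
$$

Smooth convexity [16, Theorem 2.1.5] gives

$$
F_i-F_m\ge\langle u_m,X_i-X_m\rangle+\frac{\|u_i-u_m\|^2}{2c}
=\langle u_m,Z_i-Z_m\rangle+\frac{U_i-U_m}{2c}. \tag{6.2}
$$

Taking $i=0$, we obtain

$$
\langle u_m,Z_m\rangle\ge F_m-\frac{U_m}{2c}. \tag{6.3}
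$$

Now take $i=m+1$ and write $v=Z_{m+1}-Z_m$. The middle expression in (6.2) equals

$$\langle u_{m+1},d_{m+1}\rangle-\frac c2\|d_{m+1}\|^2+\frac c2\|v\|^2.$$

By (6.1), the pair $(u_{m+1},d_{m+1})$ satisfies (2.1). Therefore

$$
F_{m+1}-F_m\ge\frac c2\bigl(U_{m+1}+\|v\|^2\bigr). \tag{6.4}
$$

Averaging (6.2) and (6.4) with weights $c/(1+c)$ and $1/(1+c)$ yields

$$
F_{m+1}-F_m\ge\frac{c}{2(1+c)}\|u_m+v\|^2+\frac{U_{m+1}-U_m}2. \tag{6.5}
$$

Let $t>0$ and $1/t\le\varepsilon<1$, and average (6.4) and (6.5) with weights $\varepsilon$ and $1-\varepsilon$. Completing the square gives

$$
\frac{c(1-\varepsilon)}{2(1+c)}\|u_m+v\|^2\ge\frac ct\langle u_m+v,Z_m\rangle-\frac{c(1+c)}{2(1-\varepsilon)t^2}\|Z_m\|^2 .
$$

Use this inequality, (6.3), and $2\langle v,Z_m\rangle=\|Z_{m+1}\|^2-\|Z_m\|^2-\|v\|^2$. The total coefficient of $\|v\|^2$ is nonnegative, and dropping that term leaves

$$
\begin{aligned}
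&F_{m+1}-\frac{1-(1-c)\varepsilon}2U_{m+1}-\frac c{2t}\|Z_{m+1}\|^2\\
&\quad\ge\Bigl(1+\frac ct\Bigr)F_m-\frac{1-\varepsilon+1/t}2U_m-\frac c{2t}\Bigl(1+\frac{1+c}{(1-\varepsilon)t}\Bigr)\|Z_m\|^2 .
\end{aligned}
\tag{6.6}
$$

Choose

$$
\varepsilon_m=\frac2{c(m+1)+4}\quad(m\ge-1),\qquad t_{-1}=\frac4c,\qquad t_m=t_{m-1}+1+4\varepsilon_m .
$$

Then $\varepsilon_m\le1/2$, $t_m\ge2/(c\varepsilon_m)$, and $\varepsilon_{m-1}\le(1+c/4)\varepsilon_m$. For $m\ge0$, these imply

$$
\varepsilon_m-(1-c)\varepsilon_{m-1}\ge\frac1{t_m},\qquad
\frac{t_m+c}{t_{m-1}}\ge1+\frac{1+c}{(1-\varepsilon_m)t_m}.
$$

Hence (6.6), with $\varepsilon=\varepsilon_m$ and $t=t_m$, gives $W_{m+1}\ge(1+c/t_m)W_m$ for

$$
W_m=F_m-\frac{1-(1-c)\varepsilon_{m-1}}2U_m-\frac c{2t_{m-1}}\|Z_m\|^2 .
$$

Since $W_0\ge\frac{1-c}{2c}U_0$ and $t_m=m+O(\log(m+2))$, we conclude that

$$U_0=O(N^{-c})\,W_N.$$

By (6.3), $W_N\le(1+t_{N-1})U_N/(2c)$, which gives the bound on $\widetilde C_N^\star$. Smoothness gives $\zeta(x^N)-U_0/(2c)\ge\zeta(x^\star)$, so $W_N\le F_N\le\Delta$. This is the bound on $\widetilde C_N^{\rm gap}$.

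Finally, $h-\zeta$ is convex, so $\zeta(x^k)-\zeta(x^\star)\le D_h(x^\star,x^0)/k$ [3, 14]. Applying the gap bound to the run that starts at $k=\lfloor N/2\rfloor$ gives the bound on $\widetilde C_N^{\rm dist}$. For $N=1$, use $\Delta\le cR^2/2$. ∎

### 6.2. Lower bounds

We smooth the objective behind Proposition 4.2 and then construct a kernel for the resulting trajectory. Both steps use the Moreau envelope $e_b\psi$, with parameter $b>0$, of a finite convex function $\psi$. This envelope is convex, has a $(1/b)$-Lipschitz gradient, and satisfies [4]

$$
u\in\partial\psi(x)\quad\Longrightarrow\quad\nabla e_b\psi(x+bu)=u. \tag{6.7}
$$

We will choose a large constant $K$ and then a large integer $m_0>K$, both depending only on $r$ and $\beta$. In Steps 1–3, implied constants do not depend on $K$ or $m_0$. Apply Proposition 4.2 with unit stepsizes and horizon $H=N+m_0+1$.

*Step 1: the objective.* Set

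$$
\zeta=e_\beta\max\bigl\{0,\max_i\langle s_i,\cdot\rangle\bigr\},\qquad
y_m=\Bigl(1-\frac Km\Bigr)X_m+\beta s_{m+1}\quad(m_0\le m<H).
$$

The origin minimizes $\zeta$. Property 5, positive homogeneity, and (6.7) give $\nabla\zeta(y_m)=s_{m+1}$. We seek $h\in\mathcal H_{1/r,r}$ such that

$$
\nabla h(y_m)-\nabla h(y_{m-1})=s_{m+1}\qquad(m_0<m<H). \tag{6.8}
$$

*Step 2: coordinate slopes.* For $2\le m<H$, both $z_{m-1}$ and $z_m$ lie in $[1-1/m,1)$. By (4.1), $A_m(\sigma)-B_m(\sigma)=O(1/m)$ for $\sigma\in\{1/r,r\}$. Also $B_m(r)-B_m(1/r)\ge(r-1)/(r+1)$. Property 2 and Lemma 4.1 therefore give

$$
\frac{s_{m,j}}{s_{m+1,j}}=1+O(1/m)\quad(j\ne m),\qquad q_m-p_m=O(1/m). \tag{6.9}
$$

Let $\omega_{m,j}=(y_{m,j}-y_{m-1,j})/s_{m+1,j}$. With $\sigma=\sigma_{m,j}$ and $z=z_{m-1}$, properties 1 and 2 yield

$$
\omega_{m,j}=\frac{s_{m,j}}{s_{m+1,j}}\left(\frac1\sigma+\frac K{m-1}\cdot\frac{(\sigma-c)z}{\sigma(1+cz)}\right)+\beta\left(1-\frac{s_{m,j}}{s_{m+1,j}}\right).
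$$

The factor multiplying $K/(m-1)$ is bounded away from zero. It is positive for $j<m$ and negative for $j\ge m$. For $j\ne m$ and large $K$, this term dominates the $O(1/m)$ errors from (6.9). For $j=m$, the right side is a convex combination, because $s_{m,m}<s_{m+1,m}$.

Thus there is $\delta>0$, independent of $K$, such that for every large $K$, every sufficiently large $m_0$, and $m_0<m<H$,

$$
\begin{aligned}
1/r+\delta K/m\le{}&\omega_{m,j}\le1&&(j<m),\\
1\le{}&\omega_{m,m}\le\beta,\\
1\le{}&\omega_{m,j}\le r&&(j>m).
\end{aligned}
\tag{6.10}
$$

*Step 3: compatibility between steps.* Define

$$
P_m=rs_{m+1}-(y_m-y_{m-1}),\qquad Q_m=(y_m-y_{m-1})-s_{m+1}/r .
$$

We claim that, for $K$ large enough,

$$
\langle P_i,Q_m\rangle\ge0\qquad(m_0<i,m<H). \tag{6.11}
$$

By (6.10), $\delta K/m\le Q_{m,j}/s_{m+1,j}\le\beta$ for all $j$. The only entry of $P_i$ that can be negative is the one with $j=i$.

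Put $w_j=Q_{m,j}/X_{i,j}>0$. If $m>i$, then $w_j$ is constant on $j\le i$, by properties 2 and 4. If $m\le i$ and $j<i$, then $X_{m,j}/X_{i,j}\ge X_{m,i}/X_{i,i}$ by property 4. Moreover, all the ratios $ms_{m+1,j}/X_{m,j}$ lie in $[1/r,r]$. Since $\delta K/i\le1$, in both cases

$$
w_j\ge\frac{\delta K}{\beta r^2\,i}\,w_i\qquad(j<i).
$$

For $j\le i$ we have $s_{i+1,j}=A_i(r)X_{i,j}/i$. Discarding the nonnegative terms with $j>i$ and using property 3, we obtain

$$
\langle P_i,Q_m\rangle\ge\frac{A_i(r)}{i}\,w_i\|X_i\|^2\left(\frac{(r-1)\delta K}{\beta r^2\,i}\,p_i-\beta(q_i-p_i)\right).
$$

Here $p_i\ge1/(1+r^3)$ and $q_i-p_i=O(1/i)$, so the bracket is nonnegative for large $K$. This proves (6.11). We now fix $K$ and $m_0$.

*Step 4: the kernel.* We follow the usual reduction of smooth strongly convex interpolation to convex interpolation [19]. For $m_0\le m<H$, set

$$
a_m=\frac1r\sum_{m_0<i\le m}P_i,\qquad
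b_m=y_m-\frac{a_m}{r-1/r},\qquad
\psi_m=\sum_{m_0<i\le m}\langle a_i,b_i-b_{i-1}\rangle .
$$

Then $b_m-b_{m-1}=r^2Q_m/(r^2-1)$. The quantity $\psi_k-\psi_i-\langle a_i,b_k-b_i\rangle$ equals

$$
\sum_{i<m\le k}\langle a_m-a_i,b_m-b_{m-1}\rangle\quad(k\ge i),
\qquad
\sum_{k<m\le i}\langle a_i-a_m,b_m-b_{m-1}\rangle\quad(k<i).
$$

Both sums are nonnegative by (6.11). Hence the function $\psi=\max_i(\psi_i+\langle a_i,\cdot-b_i\rangle)$ satisfies $a_m\in\partial\psi(b_m)$. Define

$$
h=\frac1{2r}\|\cdot\|^2+e_{1/(r-1/r)}\psi\in\mathcal H_{1/r,r}.
$$

By (6.7), $\nabla h(y_m)=y_m/r+a_m$, which gives (6.8). Thus $x^k=y_{H-1-k}$, $0\le k\le N$, is a run of mirror descent.

*Step 5: the ratios.* Theorem 3.2 and Proposition 4.2 give

$$
\|\nabla\zeta(x^N)\|=\|s_{m_0+1}\|\ge\frac{\|s_1\|}{\Gamma_{m_0}}=\frac{c\,\Gamma_H}{\Gamma_{m_0}H}\|X_H\|.
$$

At the initial point, $\|\nabla\zeta(x^0)\|=\|s_H\|\le r\|X_H\|/H$. With $x^\star=0$, we also have

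$$
R=O(\|X_H\|),\qquad \Delta\le R\|s_H\|=O(\|X_H\|^2/H).
$$

Since $m_0$ is fixed, Corollary 4.4 gives all three lower bounds. This completes the proof of Theorem 6.1. ∎

## 7. Conclusion

We determined the exact multi-step stationarity-transfer factor of the Bregman proximal method on convex objectives, for all horizons and stepsizes. Up to constants depending on the kernel, this factor is the loss incurred by returning the last iterate instead of the best one. For constant stepsizes it gives the sharp last-iterate rate $N^{-(1+c)/2}$, which also holds for DCA and mirror descent. For proximal-gradient steps, convexity of the sum reduces exponential growth of the factor to polynomial growth but does not make it bounded.

The results are worst cases over all dimensions and all kernels of a given condition number. We have not determined the factor in a fixed dimension, or the exponent for an arbitrary prescribed kernel. The two bounds in Corollary 5.3 also remain different when $\rho<L$.
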